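# Causal Matrix Completion at a Latent Cutoff: Entry-wise Recovery Beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal matrix completion, the latent factors that generate a low-rank matrix also decide which of its entries are observed. With $d$ noisy observations per row, the benchmark for entry-wise error is $d^{-1/2}$, the rate under random sampling. We show that confounding can make the problem much easier than this benchmark.

Suppose the chance of observing an entry jumps when a bi-affine score of the latent factors crosses a cutoff. The factors, the score and the continuous propensities on the two sides are unknown, but a level separating the two sides is known. We assume comparable dimensions $m\asymp n$, a fixed number $r\ge2$ of factors drawn independently from continuous positive densities with mild decay, a nondegenerate score, and $d\gg\log n$. A suitably tuned polynomial-time estimator then has maximum entry-wise error $O(\log n/d)$ at constant noise level. The maximum is over rows and columns whose factors lie in compact sets that avoid one exceptional point on each side.

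Under Gaussian noise and Lipschitz and moment conditions, this rate is optimal, while smooth or uniform sampling allows nothing better than $\sqrt{\log n/d}$. Thus $d\gg\sqrt{n\log n}$ selected entries per row give smaller error than the fully observed noisy matrix. Under local Lipschitz conditions and $d\gg\log^3n$, we also obtain Gaussian confidence intervals of length nearly $\log n/d$.

## 1 Introduction

Matrix completion estimates a low-rank matrix from a noisy subset of its entries. In applications, that subset is often chosen by a rule, and the rule often has a cutoff. We give two examples.

The first is a recommender system that scores every user–item pair and displays the pairs that score above a bar. The analyst sees which items were rated but does not have the scores. The second is a program that admits a unit in a given period when an eligibility index is high enough. The index depends on characteristics of the unit and the period that the econometrician does not observe.

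Agarwal, Dahleh, Shah and Shen (2021) introduced a framework for such data. They let the observation pattern be a function of the latent factors, even a deterministic one, and showed that single entries can still be estimated. Their guarantees condition on the pattern. So do the later efficiency results for deterministic patterns. From that viewpoint, the best one can hope for is to do as well as if there had been no confounding.

A pattern that depends on the latent factors is, however, also a measurement of those factors. This paper determines how precise that measurement is when the rule has a cutoff.

### 1.1 How a Cutoff Can Help: A Teaser

Let $u_i,v_j$ be independent standard Gaussian vectors in $\mathbb R^2$. Let $A_{ij}=\langle u_i,v_j\rangle$ be an $n\times n$ matrix, observed with standard Gaussian noise. Measure the largest error over pairs with $|u_i|,|v_j|\in[0.1,10]$. Our results give the following.

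| Observed entries | Best possible error |
|---|---|
| All entries | at least of order $\sqrt{\log n/n}$ |
| A random fraction $\rho$ of all entries | at least of order $\sqrt{\log n/(\rho n)}$ |
| Those with $A_{ij}>1$ | of order $\log n/n$ |
| A random fraction $\rho$ of those with $A_{ij}>1$ | of order $\log n/(\rho n)$ |

If the $v_j$ were known, the third line would be easy to explain. The lines $\langle u,v_j\rangle=1$ cut the plane into cells of diameter about $1/n$, and row $i$ of the pattern says which cell contains $u_i$.

But the lines are as unknown as the points. Each side must be located from the other, and errors could persist or grow as they pass back and forth. We prove that they decay, apart from one projective transformation common to all rows and columns. That transformation has a bounded number of parameters, so it can be learned by pooling all the outcomes.

### 1.2 Problem Statement

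Let $\boldsymbol A\in\mathbb R^{m\times n}$ contain the expected potential outcomes, and let $Y_{ij}=A_{ij}+E_{ij}$. We observe the mask $\boldsymbol D\in\{0,1\}^{m\times n}$, and we observe $Y_{ij}$ when $D_{ij}=1$. The goal is to estimate each $A_{ij}$, including entries that have no chance of being observed. Throughout, $n\to\infty$ and $m\asymp n$.

### 1.3 Contributions & Paper Organization

**Section 2: Related works.** We compare with earlier rates and credit the techniques we borrow.

**Section 3: Framework.** We state the latent cutoff model (Assumptions 1–3). Theorem 1 shows that, in this model, the signs of the scores identify the factors up to a projective transformation.

**Section 4: Algorithm.** We locate the factors from the mask alone, by alternating updates in a shrinking window around the cutoff. Outcomes enter only through a final regression of fixed dimension.

**Section 5: Theoretical results.** On the compact target sets of Section 3.2, we prove the rate $\log n/d$ for the factors and for the entries (Theorems 2 and 3). With additional regularity, we prove asymptotic normality (Theorem 4) and lower bounds with and without a cutoff (Theorem 5). Proofs are in the appendices.

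### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\bar u=(1,u)$. Put $k=r+1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^k$, with uniform probability measure $dx$, and let $\operatorname{dir}(y)=y/|y|$. For $x,z\in\mathbb S$, let $P_x=I-xx^T$ and $|x\wedge z|=(1-\langle x,z\rangle^2)^{1/2}$.

Constants $c,C>0$ may depend on the fixed features of the model, but not on $n$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Related Works

### 2.1 Entry-wise Inference

Chen, Fan, Ma and Yan (2019) obtain efficient entry-wise inference under uniform sampling. Huang and Gu (2026) do so for generalized factor models. For confounded patterns, the synthetic nearest neighbors estimator of Agarwal et al. (2021, 2026) has error bounds that at best decay as the inverse square root of the size of a fully observed block. Yan and Wainwright (2024) attain a Cramér–Rao bound under staggered adoption. Chen, Xi and Yu (2024) treat arbitrary patterns for additive and rank-one matrices.

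The lower bounds in these works take the pattern to be fixed or uninformative. We go below the square-root rate by using structure in the pattern that they do not assume.

### 2.2 The Pattern as Data

Bhattacharya and Chatterjee (2022) prove consistency when the propensity is a function of $A_{ij}$. Jedra, Mann, Park and Shah (2023) propose learning the factors from the mask before using the outcomes, and we adopt that order of operations. Chen, Niu, Xu and Zhu (2026) fit the outcomes jointly with a logistic low-rank mask. The last two works use smooth propensities. Theorem 5 shows that, in our factor model, such propensities cannot improve on the square-root rate.

Liu, Wang, Huang, Qu and Balzano (2024) study completion of a symmetric matrix from its positive entries. Davenport, Plan, van den Berg and Wootters (2014) recover a matrix from noisy signs, and note that noiseless signs do not identify a general low-rank matrix. For a related problem, reconstructing a dense random geometric graph, Dani, Díaz, Hayes and Moore (2022) reach relative error of order $\sqrt{\log n/n}$.

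Goaoc et al. (2018) prove a qualitative projective rigidity theorem for planar order types. Theorem 1 is a statement of that kind. We know of no earlier result that attains the rate $\log n/d$ when both sets of factors are latent.

### 2.3 Estimating Discontinuities

With observed covariates, it is classical that the location of a jump can be estimated at the inverse of the sample size (Ibragimov and Has'minskii, 1981; Chan, 1993). We use the maximum score criterion (Manski, 1975), kernel detection of jumps (Müller, 1992), and smoothing to restore normality (Seo and Linton, 2007).

Several other devices are borrowed. Shrinking windows come from margin-based learning (Balcan, Broder and Zhang, 2007), and fresh batches from alternating minimization (Jain, Netrapalli and Sanghavi, 2013). Exhaustive search on a small sample follows Arora, Karger and Karpinski (1999). The use of compactness to make alternating projections converge follows Breiman and Friedman (1985).

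## 3 A Causal Framework with a Latent Cutoff

### 3.1 Assumptions

**Assumption 1 (Factor model).** Fix $r\ge2$. The vectors $u_i,v_j\in\mathbb R^r$ are mutually independent. The $u_i$ share one density and the $v_j$ share another. Both densities are continuous, positive, and $o(|\cdot|^{-r-1})$ at infinity. For some $B\in\mathbb R^{k\times k}$,
$$A_{ij}=\bar u_i^TB\bar v_j .$$

**Assumption 2 (Selection on latent factors).** Given the factors and $\boldsymbol D$, the $E_{ij}$ are independent and centered, with sub-Gaussian norm at most $\sigma$.

**Assumption 3 (Latent cutoff).** Let $s_{ij}=\bar u_i^TM\bar v_j$ for an invertible matrix $M$. Given the factors, the $D_{ij}$ are independent, with
$$\mathbb P(D_{ij}=1)=\rho\,g(u_i,v_j),\qquad g=\begin{cases}g_+&\text{if }s_{ij}>0,\\ g_-&\text{otherwise.}\end{cases}$$
The functions $g_\pm$ are continuous, take values in $[0,1]$, and satisfy $\sup g_-<\tau<\inf g_+$. We have $\rho\le1$, and $d:=\rho n$ satisfies $d/\log n\to\infty$.

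Only $\rho$ and $\sigma$ may vary with $n$. The analyst knows $r$, $\rho$ and $\tau$. The densities, $B$, $M$ and $g_\pm$ are unknown.

**Interpretation of Assumptions 1 to 3.** The choice $\rho=1$, $g_+=1$, $g_-=0$ gives a deterministic mask. Taking only $g_-=0$ gives an eligibility rule with confounded take-up. Both violate positivity. The case $g_->0$ describes a platform that sometimes explores below its cutoff.

The score need not equal the outcome, but it must involve all of the outcome's factors. For example, the rule $\langle u_i,v_j\rangle>t$ has $M=\operatorname{diag}(-t,I_r)$, which is invertible when $t\ne0$. When $t=0$, rescaling $u_i$ does not change which pairs pass the cutoff.

### 3.2 Target Causal Estimand

Call $u$ *neutral* if $\bar u^TM\bar v$ does not depend on $v$, and define neutral $v$ in the same way. There is at most one neutral point on each side. In the teaser it is the origin. A neutral row never meets the cutoff.

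Fix compact sets $\mathcal U,\mathcal V\subset\mathbb R^r$ that have nonempty interiors and contain no neutral point. Our targets are the $A_{ij}$ with $u_i\in\mathcal U$ and $v_j\in\mathcal V$, and we write
$$\operatorname{err}(\widehat{\boldsymbol A})=\max_{u_i\in\mathcal U,\ v_j\in\mathcal V}|\widehat A_{ij}-A_{ij}|.$$
The sets can be chosen to cover any fixed fraction of the matrix less than one.

### 3.3 Identification

Put $x_i=\operatorname{dir}(\bar u_i)$ and $z_j=\operatorname{dir}(M\bar v_j)$, so that $s_{ij}$ has the sign of $\langle x_i,z_j\rangle$. An invertible matrix $G$ acts on rows and columns by
$$G\cdot x=\operatorname{dir}(Gx),\qquad G\cdot z=\operatorname{dir}(G^{-T}z).$$
This action preserves all signs.

We apply one such transformation so that $\mathbb E\,x_ix_i^T=I/k$ (Tyler, 1987; Forster, 2002). To find it, minimize $\mathbb E\log|Gx_i|$ subject to $\det G=1$. The objective is at least $\log\|G\|-C$, so a minimizer exists, and its first-order condition is the desired identity.

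In these coordinates, $x_i$ and $z_j$ have continuous densities $\mu$ and $\nu$ on $\mathbb S$. They are positive exactly on two open hemispheres, $\{\langle a,x\rangle>0\}$ and $\{\langle b,z\rangle>0\}$, with $a,b\in\mathbb S$. The neutral points are $x=\pm b$ and $z=\pm a$. For some matrix $B'$,
$$A_{ij}=F(x_i,z_j),\qquad F(x,z)=\frac{x^TB'z}{\langle a,x\rangle\langle b,z\rangle}.\tag{1}$$
This form is preserved by every $G$.

**Theorem 1.** *Let Assumptions 1 and 3 hold. Let $\hat x_i,\hat z_j$ be any random unit vectors such that $m^{-1}\sum_i\hat x_i\hat x_i^T\to I/k$ in probability, and $\langle\hat x_i,\hat z_j\rangle s_{ij}\le0$ for only an $o_p(1)$ fraction of pairs. Then there are orthogonal matrices $O$ with*
$$\frac1m\sum_i|\hat x_i-Ox_i|+\frac1n\sum_j|\hat z_j-Oz_j|=o_p(1).$$

**Interpretation.** The signs determine the factors of the individual rows and columns. Only the finitely many parameters in (1) are left for the outcomes to determine.

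## 4 Cutoff Alignment: Matrix Completion from the Mask

**Notation.** The tuning constants are $\kappa,K,R,\Gamma,\varepsilon_1$. Set
$$\varepsilon_\ell=2^{1-\ell}\varepsilon_1,\qquad w_\ell=R\varepsilon_\ell,\qquad n_\ell=\lceil\Gamma\log n/(\rho w_\ell)\rceil .$$
Let $L$ be the largest integer with $n_1+\dots+n_L\le\min(m,n)/4$. Then $\varepsilon_{L+1}=O(\log n/d)$.

Let $I_0,J_0$ be the first halves of the rows and columns. From the other halves take disjoint batches $I_\ell,J_\ell$ of size $n_\ell$, for $\ell=1,\dots,L$. Call the remaining rows and columns $I_*,J_*$. Define
$$\chi_R(x)=\min\{\langle a,x\rangle-\kappa,\ |x\wedge b|-3\kappa\}_+,\qquad \chi_C(z)=\min\{\langle b,z\rangle-\kappa,\ |z\wedge a|-3\kappa\}_+ .$$
These weights discard factors that are very large or nearly neutral.

Let $\psi(t)=(1-t^2)^3(1-9t^2)$ on $[-1,1]$ and $\psi=0$ elsewhere. This function is even and $C^2$, with $\psi(0)=1$ and $\int_0^1\psi=0$.

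To *update row $i$ against columns $J$*, with window $w$ and weights $\chi_j$, put $\hat t_j=\langle\hat x_i,\hat z_j\rangle/w$ and $\hat\zeta_j=P_{\hat x_i}\hat z_j$, and compute
$$\hat\xi_j=\chi_jD_{ij}\psi(\hat t_j)\hat\zeta_j,\qquad \widehat W=\sum_{j\in J}\chi_jD_{ij}\psi'(\hat t_j)\hat\zeta_j\hat\zeta_j^T,\qquad \hat x_i\leftarrow\operatorname{dir}\Big(\hat x_i-w\widehat W^\dagger\sum_{j\in J}\hat\xi_j\Big).\tag{2}$$
Here $\dagger$ is the pseudoinverse. Columns are updated symmetrically.

### 4.1 Algorithm

**Step 1: Rough placement.** Let $q=\lceil\log\log n\rceil$, and let $\mathcal N$ be a $(1/q)$-net of $\mathbb S$ of size $O(q^r)$.

(a) In the block of $\boldsymbol D$ on $I_0\times J_0$, delete the singular values below $(d^3\log n)^{1/4}$. Record a plus sign where the result exceeds $\rho\tau$, and a minus sign elsewhere.

(b) Try every assignment of points of $\mathcal N$ to the first $q$ columns. For each, give every row of $I_0$ the point of $\mathcal N$ that reproduces the most recorded signs in those columns. Then place every column of $J_0$ in the same way against all of $I_0$. Keep the candidate that minimizes
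$$\text{fraction of recorded signs not reproduced}+\Big\||I_0|^{-1}\sum_{i\in I_0}\hat x_i\hat x_i^T-I/k\Big\|.$$
A zero inner product reproduces neither sign. Let $\hat a\in\mathcal N$ have positive inner product with as many of these $\hat x_i$ as possible, and define $\hat b$ likewise from the $\hat z_j$.

(c) Place each row $i\notin I_0$ at a maximizer over $x\in\mathcal N$ of
$$\sum_{j\in J_0}(D_{ij}-\rho\tau)\mathbf 1\{\langle x,\hat z_j\rangle>0\},$$
and place each column outside $J_0$ symmetrically. Then use the same rule to place $I_0$ again against the columns outside $J_0$, and $J_0$ against the rows outside $I_0$.

(d) Form $\hat\chi_R,\hat\chi_C$ using $\hat a,\hat b$. Fix the weight of each row and column by evaluating these functions at its current position. Call it *active* if its weight is positive.

**Step 2: Alignment.** For $\ell=1,\dots,L$, repeat the following $K$ times with window $w_\ell$: update all active rows against $J_\ell$, then all active columns against $I_\ell$.

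**Step 3: Outcome regression.** Fit a function $\widehat F$ of the form (1) by least squares to the observed $Y_{ij}$ with active $i$ and $j$, using the positions $(\hat x_i,\hat z_j)$. The matrix $B'$ is unrestricted. The vectors $a,b$ range over $(1/n)$-nets of the $\kappa/4$-neighborhoods of $\hat a,\hat b$. Output $\widehat A_{ij}=\widehat F(\hat x_i,\hat z_j)$ for active pairs, and zero otherwise.

**Interpretation.** Since $\psi$ has integral zero, the sum in (2) ignores a propensity that is locally constant. It responds only when the jump is off center. This is why $g_\pm$ never have to be estimated.

Step 1 examines $n^{o(1)}$ candidates, and Step 3 runs $O(n^{2r})$ linear regressions. The total time is polynomial for fixed $r$.

## 5 Theoretical Results

"Suitable tuning" means that we fix, in this order, $\kappa$ small, $K$ large, $R$ large, $\Gamma$ large and $\varepsilon_1$ small. The required values depend on the model and on $\mathcal U,\mathcal V$, but not on $n$, $\rho$ or $\sigma$.

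### 5.1 Entry-wise Consistency

**Theorem 2.** *Let Assumptions 1 and 3 hold. With suitable tuning, w.h.p. every row with $u_i\in\mathcal U$ and every column with $v_j\in\mathcal V$ is active, and there is a matrix $G$ of bounded condition number such that*
$$\max_{i\text{ active}}|\hat x_i-G\cdot x_i|+\max_{j\text{ active}}|\hat z_j-G\cdot z_j|\le\frac{C\log n}{d}.$$

**Theorem 3.** *Let Assumptions 1 to 3 hold. With suitable tuning, w.h.p.*
$$\operatorname{err}(\widehat{\boldsymbol A})\le C\left(\frac{\log n}{d}+\sigma\sqrt{\frac{\log n}{nd}}\right).$$

For bounded $\sigma$ the first term dominates. The noise term depends on the number $nd$ of outcomes in the whole matrix.

**Remark 1.** Suppose $\boldsymbol D$ is a treatment, and control outcomes satisfying Assumptions 1 and 2 with another matrix $B$ are seen when $D_{ij}=0$. Step 3 and its proof apply to those outcomes, using the negative side of the cutoff. The bound of Theorem 3 then holds for the individual treatment effects on the target sets.

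### 5.2 Asymptotic Normality

Fix a pair $(i,j)$, and remove $i$ and $j$ from $I_*$ and $J_*$ if necessary. Starting from the output of Step 2, update row $i$ once against $J_*$, with window $w$ and weights $(\hat\chi_C(\hat z_l)-\kappa)_+$. Update column $j$ symmetrically against $I_*$. Call the results $\tilde x_i,\tilde z_j$, and put
$$\widetilde A_{ij}=\widehat F(\tilde x_i,\tilde z_j),\qquad \widehat{\mathrm{se}}^2=\sum_{l\in J_*}\big\langle\nabla_x\widehat F,\,w\widehat W_R^\dagger\hat\xi_{R,l}\big\rangle^2+\sum_{l\in I_*}\big\langle\nabla_z\widehat F,\,w\widehat W_C^\dagger\hat\xi_{C,l}\big\rangle^2 .$$
The subscripts $R,C$ refer to the two uses of (2), and the gradients are taken at $(\hat x_i,\hat z_j)$.

**Theorem 4.** *In the setting of Theorem 3, suppose that $\sigma$ is bounded, the two densities and $g_\pm$ are locally Lipschitz, and $\bar u^TB\bar v$ is not constant. Let $\log^2n/d\ll w\ll d^{-1/3}$. Conditionally on $u_i\in\mathcal U$ and $v_j\in\mathcal V$,*
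$$\frac{\widetilde A_{ij}-A_{ij}}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat{\mathrm{se}}=O_p\big(\sqrt{w/d}\big).$$

Such windows exist when $d\gg\log^3n$. The interval length can then be brought within any diverging factor of $\log n/d$.

### 5.3 Lower Bounds

**Theorem 5.** *Let Assumption 1 hold, with $\mathbb E|v_j|^2<\infty$ and $\bar u^TB\bar v$ not a function of $v$ alone. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, independent of the factors and the mask, with $\sigma>0$ fixed. There is $c>0$ such that the following hold for every estimator, even one that is given all the $v_j$ and all the model parameters.*

*(i) Under Assumption 3 with Lipschitz $g_\pm$, w.h.p. $\operatorname{err}(\widehat{\boldsymbol A})\ge c\log n/d$.*

*(ii) Suppose instead that entries are observed independently with probabilities $\rho g(u_i,v_j)$, where $d=\rho n\gg\log n$. Let $g$ be constant, or Lipschitz with values in a compact subinterval of $(0,1)$. Then w.h.p. $\operatorname{err}(\widehat{\boldsymbol A})\ge c\sqrt{\log n/d}$.*

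### 5.4 Discussion of Results

**Optimality.** Part (i) matches Theorem 3 for every model that satisfies its conditions. Part (ii) includes the fully observed matrix. Comparing the two shows that a cutoff design beats complete observation once $d\gg\sqrt{n\log n}$.

**Scope.** Unlike the guarantees of Agarwal et al. (2021), ours use the randomness of the factors and a specific form of selection. We do not treat rank one, growing rank, user-specific cutoffs or nonparametric scores. The tuning constants come from compactness arguments and are not explicit. We report no experiments.

## References

- Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2021). Causal matrix completion. arXiv:2109.15154.
- Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2026). Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
- Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*
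- Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. *COLT*.
- Bhattacharya, S. and Chatterjee, S. (2022). Matrix completion with data-dependent missingness probabilities. *IEEE Trans. Inf. Theory*.
- Breiman, L. and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*.
- Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.*
- Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.
- Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS*.
- Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
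- Dani, V., Díaz, J., Hayes, T. and Moore, C. (2022). Improved reconstruction of random geometric graphs. *ICALP*.
- Davenport, M., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Inf. Inference*.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- Goaoc, X., Hubard, A., de Joannis de Verclos, R., Sereni, J.-S. and Volec, J. (2018). Limits of order types. arXiv preprint.
- Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
- Ibragimov, I. and Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Jain, P., Netrapalli, P. and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. *STOC*.
- Jedra, Y., Mann, S., Park, C. and Shah, D. (2023). Exploiting observation bias to improve matrix completion. arXiv preprint.
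- Liu, H., Wang, P., Huang, L., Qu, Q. and Balzano, L. (2024). Symmetric matrix completion with ReLU sampling. *ICML*.
- Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*.
- Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.*
- Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *J. Econometrics*.
- Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
- Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
- Yan, Y. and Wainwright, M. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv preprint.

## A Proof of Theorem 1

We first record two facts. Both also hold with rows and columns exchanged. Let
$$\Delta(x,x')=\mathbb P\big(\langle x,z_j\rangle\langle x',z_j\rangle<0\big).$$

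**(F1)** If $\Delta(x,x')\to0$, then $|x-x'|\to0$. Indeed, for $x\neq x'$ the separating directions form a nonempty symmetric open set, which meets every open hemisphere. So $\Delta$ is continuous and positive off the diagonal, and $\mathbb S$ is compact.

**(F2)** Suppose a growing i.i.d. sample of columns is placed with average error $o_p(1)$. Then the fraction with $\langle x,\hat z_j\rangle\langle x',z_j\rangle\le0$ tends to $\Delta(x,x')$ in probability, uniformly in $x,x'$. This follows from the Vapnik–Chervonenkis (VC) theorem, since each slab $\{|\langle x,z\rangle|\le t\}$ has probability at most $Ct$.

Say that vectors are in *general position* if any $k$ are independent. Call two such configurations *concordant* if, for every $k+1$ indices, the coefficients of the two linear dependences have the same signs, up to an overall sign. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Let $x_1,x_2,\dots\in\mathbb S$ be in general position, with $\{\pm x_l\}$ dense. For each $N$, let $x_1^N,\dots,x_N^N$ be concordant with $x_1,\dots,x_N$. Let $G_N$ satisfy $G_N\cdot x_l^N=x_l$ for $l\le k+1$. Then $G_N\cdot x_l^N\to x_l$ for every $l$.*

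Concordance of the first $k+1$ vectors ensures that $G_N$ exists and is unique up to a positive scalar.

*Most tuples are concordant.* A tiny perturbation puts the $\hat x_i$ in general position without spoiling any correct sign. Take $k+1$ rows, and let $\omega$ be the sign vector of their true dependence. By Gordan's alternative, every sign vector $\omega'\ne\pm\omega$ equals $(\operatorname{sign}\langle x_i,z\rangle)_i$ on a nonempty open set of $z$. Hence a column has pattern $\pm\omega'$ with positive probability.

If even one column with this pattern has all $k+1$ signs reproduced, the estimated dependence cannot have signs $\pm\omega'$. By the VC theorem and Markov's inequality, such columns exist for all but an $o_p(1)$ fraction of $(k+1)$-tuples. So, for fixed $N$, all but an $o_p(1)$ fraction of $N$-tuples are concordant.

*One transformation fits most rows.* Fix $\eta>0$. Call an ordered $N$-tuple *rigid* if every concordant configuration, after matching the first $k+1$ vectors, has its next vector within $\eta$ of the truth. By Lemma 1, for large $N$ an i.i.d. tuple is rigid with probability at least $1-\eta^2$. With probability at least $1-\eta$, at most an $\eta$ fraction of the tuples of distinct rows are therefore not rigid.

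Averaging over the first $k+1$ rows gives one $G$ with $|G\cdot\hat x_i-x_i|\le\eta$ for all but an $\eta+o_p(1)$ fraction of rows. Since $\eta$ is arbitrary, we can choose $G$ with average error $o_p(1)$.

*The transformation is nearly orthogonal.* Pass to a subsequence on which all these convergences hold almost surely. Let $S$ be a limit point of $G^{-1}/\|G^{-1}\|$. For $x\sim\mu$, both $x$ and $\operatorname{dir}(Sx)$ have second moment $I/k$. Choose unit vectors $p,p'$ with $S^Tp=p'$. Then
$$\langle p,\operatorname{dir}(Sx)\rangle^2=\langle p',x\rangle^2/|Sx|^2\ge\langle p',x\rangle^2 .$$
Both sides have mean $1/k$. Hence $|Sx|=1$ almost surely, so $S$ is orthogonal. This proves the claim for rows. Facts (F1) and (F2) then give it for columns. ∎

### A.1 Proof of Lemma 1

We may change coordinates, rescale vectors, and flip a vector in both configurations. So assume that both begin with the standard basis $\mathbf e_1,\dots,\mathbf e_k$ and the all-ones vector $\mathbf 1$. Assume also that the true directions are dense in the positive orthant. Hats denote the $N$-th configuration.

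By Cramer's rule, exchanging one vector at a time, corresponding $k\times k$ determinants have equal signs. Positive vectors therefore stay positive. Their ordering by each log-ratio $\lambda_{\alpha\beta}(y)=\log(y_\alpha/y_\beta)$ is also preserved.

*Comparing increments.* Let $s=\lambda_{\alpha\beta}$ and $t=\lambda_{\beta\gamma}$ for three distinct indices, so that $s+t=\lambda_{\alpha\gamma}$. Suppose four positive members of the sequence satisfy
$$s(y_2)-s(y_1)<t(y_4)-t(y_3).$$
Choose a member $y^+$ whose pair $(s,t)$ is slightly above $(s(y_2),t(y_3))$ in both coordinates. Choose $y^-$ slightly below $(s(y_1),t(y_4))$, keeping $(s+t)(y^+)<(s+t)(y^-)$. For large $N$,
$$\hat s(y_2)+\hat t(y_3)<(\hat s+\hat t)(y^+)<(\hat s+\hat t)(y^-)<\hat s(y_1)+\hat t(y_4).$$
So the comparison is preserved. By inserting intermediate increments, we see that every strict comparison between increments of any two log-ratios is eventually preserved.

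Now let $U,V$ be positive increments with $U/p<V/p'$ for positive integers $p,p'$. Split them into $p$ and $p'$ nearly equal increments. Comparing the pieces gives $\widehat U/p<\widehat V/p'$ eventually. Thus $\widehat U/\widehat V\to U/V$. Since all log-ratios vanish at $\mathbf 1$, there are $\theta_N>0$ with
$$\hat\lambda_{\alpha\beta}(y)=\theta_N\big(\lambda_{\alpha\beta}(y)+o(1)\big)$$
for every positive member $y$.

*The exponent tends to one.* Suppose a subsequence of $\theta_N$ tends to $\theta\in[0,\infty]$ with $\theta\ne1$. Take members $y,y'$, scaled to have first coordinate one, whose first three coordinates are near $(1,2,3)$ and $(1,3,5)$. Then
$$\det(\mathbf 1,y,y',\mathbf e_4,\dots,\mathbf e_k)=(y_2-1)(y_3'-1)-(y_3-1)(y_2'-1),$$
which can be given either sign.

The estimated determinant, however, eventually has one fixed sign for all sufficiently close choices. For $0<\theta<\infty$, it is the sign of
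$$(2^\theta-1)(5^\theta-1)-(3^\theta-1)^2=10^\theta-9^\theta-5^\theta+2\cdot3^\theta-2^\theta .$$
By Descartes' rule for exponential sums, this has at most three real zeros. They are the double zero at $0$ and the zero at $1$. For $\theta=0$ the sign is fixed by $\log2\log5<(\log3)^2$, and for $\theta=\infty$ by $10>9$. This contradiction proves convergence for the positive members.

*The other members.* Let $x'$ be a limit point of the estimates of a member $x$, and suppose $x'\ne x$ as unit vectors. Since $k\ge3$, some hyperplane through the origin meets the open positive orthant and strictly separates $x$ from $x'$. By density, we may take it to be spanned by $k-1$ positive members. This contradicts the agreement of determinant signs. ∎

## B Proof of Theorem 2

Choose $\kappa\le1/30$ so that $\chi_R,\chi_C\ge4\kappa$ on the images of $\mathcal U,\mathcal V$. Put
$$\mathcal X=\{\langle a,x\rangle\ge\kappa/2,\ |x\wedge b|\ge2\kappa\},$$
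and define $\mathcal Z$ symmetrically. We need the following fact:
$$\text{if } t\le1/10\text{ and }|x\wedge b|\ge2t,\text{ some unit }z\perp x\text{ has }\langle b,z\rangle>t\text{ and }|z\wedge a|>3t.\tag{3}$$
The first inequality holds on a great-circle arc of $120^\circ$ in $x^\perp$, centered at $\operatorname{dir}(P_xb)$. The second fails on at most two arcs, each shorter than $36^\circ$. This proves (3).

Let $\gamma=g_+-g_-$, viewed as a function of $(x,z)$. Write $\delta(\langle x,z\rangle)\,dz$ for the limit of $(2w)^{-1}\mathbf 1\{|\langle x,z\rangle|\le w\}\,dz$ as $w\to0$. It is a constant multiple of the uniform measure on $\mathbb S\cap x^\perp$. Define
$$\Lambda(x)=\int\gamma\,\chi_C\,\nu\;zz^T\,\delta(\langle x,z\rangle)\,dz .$$
By (3) and compactness, the eigenvalues of $\Lambda(x)$ on $x^\perp$ lie in $[c,C]$ for all $x\in\mathcal X$.

For a tangent vector field $e$ on $\mathcal Z$ and $x\in\mathcal X$, define
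$$(T_R^we)(x)=\Lambda(x)^\dagger\int\frac1w\psi'\Big(\frac{\langle x,z\rangle}w\Big)\,g\,\chi_C\,\nu\;\langle x,e(z)\rangle\,P_xz\,dz .$$
Define $T_C^w$ symmetrically, and let $T^w=T_C^wT_R^w$. These operators are bounded on $L^\infty$, uniformly in $w$. For a matrix $H$, let
$$h_H(x)=P_xHx,\qquad e_H(z)=-P_zH^Tz .$$
These are the first-order displacements caused by the action of $I+H$. The next two lemmas are proved in Appendices B.1 and B.2.

**Lemma 2.** *There is an orthogonal $O$, determined by the factors and mask on $I_0\times J_0$, such that after Step 1*
$$\max_i|\hat x_i-Ox_i|+\max_j|\hat z_j-Oz_j|+|\hat a-Oa|+|\hat b-Ob|=o_p(1).$$

**Lemma 3.** *For every large $K$ and all sufficiently small $w$, the following holds. For each bounded tangent field $e$ there is a matrix $H$, linear in $e$, with $\|H\|\le C\|e\|_\infty$ and*
$$\|T_R^w(T^w)^{K-1}e-h_H\|_\infty\le\tfrac14\|e\|_\infty,\qquad \|(T^w)^Ke-e_H\|_\infty\le\tfrac14\|e\|_\infty .$$

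Step 2 commutes with orthogonal maps, so we rotate the estimates and take $O=I$. By Lemma 2, the target rows and columns are active w.h.p.

Let $\mathcal F_\ell$ be generated by the factors of the rows in $I_0,\dots,I_\ell$ and the columns in $J_0,\dots,J_\ell$, together with the mask entries between them. We prove the following by induction. At the start of stage $\ell$, all active estimates are within $\varepsilon_\ell$ of $G_\ell\cdot x_i$ and $G_\ell\cdot z_j$, where $G_\ell$ is $\mathcal F_{\ell-1}$-measurable and $\|G_\ell-I\|\le C\varepsilon_1$. Lemma 2 starts the induction with $G_1=I$.

Fix a stage, and write $\varepsilon,w$ for $\varepsilon_\ell,w_\ell$. Until the end of the stage, $x_i,z_j$ denote the vectors transformed by $G_\ell$. Let $\eta$ denote a quantity that, for fixed $K$, can be made arbitrarily small by taking $R$ large, then $\Gamma$ large, then $\varepsilon_1$ small, and finally $n$ large.

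Active rows and columns lie in $\mathcal X$ and $\mathcal Z$. The weights differ from $\chi_R(x_i)$ and $\chi_C(z_j)$ by $C\varepsilon_1+o_p(1)$. On these compact sets, the transformed densities and $g_\pm$ tend uniformly to the original ones as $\varepsilon_1\to0$. Since $\varepsilon_1$ is chosen after $R$, these differences are $O(\eta)$ even after multiplication by $R$.

*Concentration.* Put $t_{ij}=\langle x_i,z_j\rangle/w$, and use the shorthand
$$\mathbb A_i[\varphi]=\frac1{\rho n_\ell w}\sum_{j\in J_\ell}D_{ij}\mathbf 1\{|t_{ij}|\le2\}\varphi_j .$$
Suppose $|\varphi_j|\le1$ and the summands are i.i.d. given $\mathcal F_{\ell-1}$ and $x_i$. Each is nonzero with probability at most $C\rho w$, and $\rho n_\ell w\ge\Gamma\log n$. Bernstein's inequality gives, with probability $1-n^{-10}$,
$$\big|\mathbb A_i[\varphi]-\mathbb E(\mathbb A_i[\varphi]\mid\mathcal F_{\ell-1},x_i)\big|\le C\Gamma^{-1/2}.\tag{4}$$
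We use (4) only $O(n\log n)$ times over all stages, so all its uses hold together w.h.p. In particular, $\mathbb A_i[1]\le C$.

Let $\zeta_j=P_{x_i}z_j$. The function $\psi$ integrates to zero on each half-line. Its derivative integrates to $-1$ on the positive half-line and to $1$ on the negative one. Uniform continuity and (4) therefore give
$$w\,\mathbb A_i[\chi_C\psi\,\zeta]=O(\eta\varepsilon),\qquad \mathbb A_i[\chi_C\psi'\zeta\zeta^T]=-\Lambda(x_i)+O(\eta).\tag{5}$$

*Linearizing one update.* Write $\hat x_i=x_i+h_i$ and $\hat z_j=z_j+e_j$, setting $e_j=0$ for inactive columns. Suppose these errors are at most $C_K\varepsilon$. Then
$$\hat t_j-t_{ij}=\big(\langle h_i,z_j\rangle+\langle x_i,e_j\rangle+\langle h_i,e_j\rangle\big)/w=O(C_K/R).$$
So only columns with $|t_{ij}|\le2$ contribute to (2). By (5), $\widehat W/(\rho n_\ell w)=-\Lambda(x_i)+O(\eta)$. Both matrices have rank $r$, so their pseudoinverses also differ by $O(\eta)$.

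Taylor's formula and (5) give
$$\frac1{\rho n_\ell}\sum_j\hat\xi_j=-\Lambda(x_i)h_i+\mathbb A_i[\chi_C\psi'\langle x_i,e\rangle\zeta]+O(\eta\varepsilon).$$
The remainder collects terms of order $\varepsilon^2/w$, $w\varepsilon$ and $w\max_j|\chi_j-\chi_C(z_j)|$. Since $h_i$ is tangent up to $O(\varepsilon^2)$, it cancels in (2). The new error is
$$h_i^{\rm new}=\Lambda(x_i)^\dagger\,\mathbb A_i[\chi_C\psi'\langle x_i,e\rangle\zeta]+O(\eta\varepsilon).\tag{6}$$
The same formula holds for columns. Each update multiplies the largest error by at most a constant, which justifies the bound $C_K\varepsilon$ throughout the stage.

*Passing to the population.* At the start of the stage, the estimate of a column in $J_\ell$ depends only on $\mathcal F_{\ell-1}$ and on its own entries in earlier row batches. Hence the pairs $(z_j,e_j)$, $j\in J_\ell$, are i.i.d. given $\mathcal F_{\ell-1}$. They do not involve the rows of $I_\ell$.

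Replace $e_j$ by zero if $|e_j|>\varepsilon$. This changes nothing on the induction event. Define the $\mathcal F_{\ell-1}$-measurable field
$$\bar e(z)=P_z\,\mathbb E[e_j\mid z_j=z,\mathcal F_{\ell-1}],\qquad \|\bar e\|_\infty\le\varepsilon .$$
By (4) and (6), the first update gives $h_i^{\rm new}=(T_R^w\bar e)(x_i)+O(\eta\varepsilon)$ for active $i\in I_\ell$.

At every later update, the errors in the batch equal an $\mathcal F_{\ell-1}$-measurable field at the true positions, up to $O(\eta\varepsilon)$. Substitute this field into (6). Inactive members of the batch cost only $O(\eta\varepsilon)$, because $\chi_R$ or $\chi_C$ is $O(\eta)$ there. The resulting sum involves only true factors and mask entries, so (4) applies to every row or column being updated.

After $K$ rounds, all active rows and columns therefore have errors
$$\big(T_R^w(T^w)^{K-1}\bar e\big)(x_i)+O(\eta\varepsilon)\qquad\text{and}\qquad\big((T^w)^K\bar e\big)(z_j)+O(\eta\varepsilon).$$

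*Collecting terms.* Apply Lemma 3 to $\bar e$, and set $G_{\ell+1}=(I+H)G_\ell$. The action of $I+H$ moves the true positions by $h_H$ and $e_H$, up to $O(\varepsilon^2)$. The remaining error is at most $\varepsilon/4+O(\eta\varepsilon)\le\varepsilon/2$. Also $\|H\|\le C\varepsilon_\ell$, and these bounds sum to at most $C\varepsilon_1$. This completes the induction. The final error is $\varepsilon_{L+1}=O(\log n/d)$. ∎

### B.1 Proof of Lemma 2

*Recorded signs.* Let $P=[\rho g(u_i,v_j)]$ on $I_0\times J_0$. By the matrix Bernstein inequality, the mask differs from $P$ by $O(\sqrt{d\log n})$ in operator norm w.h.p.

We use the following bound (Xu, 2018, Lemma 1). If $\lambda\ge2\|D-P\|$ and $\widehat P$ keeps the singular values of $D$ that are at least $\lambda$, then
$$\|\widehat P-P\|_F^2\le C\min_{Q}\big\{\lambda^2\operatorname{rank}Q+\|P-Q\|_F^2\big\}.$$
Our threshold satisfies $\sqrt{d\log n}\ll\lambda\ll d$. The function $g$ is an $L^2$ limit of finite sums of products. Thus $\|\widehat P-P\|_F^2=o_p(d^2)$. Since $|g-\tau|\ge c$, only an $o_p(1)$ fraction of recorded signs are wrong. By exchangeability, the same holds within the first $q$ columns.

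*The selected candidate.* Consider the assignment that rounds the first $q$ true column vectors to $\mathcal N$. By (F1) and (F2), it places the rows, and then the columns, with average error $o_p(1)$. Its objective is therefore $o_p(1)$, and so is that of the selected candidate.

Theorem 1, applied to the block, now supplies $O$. The vector $a$ is the unique maximizer of the continuous function $a'\mapsto\mathbb P(\langle a',x_i\rangle>0)$. Hence $\hat a-Oa=o_p(1)$, and likewise for $\hat b$.

*Uniform accuracy.* Take $O=I$. Divide the criterion in Step 1(c) by $\rho|J_0|$, and first evaluate it with the true $z_j$. By Bernstein's inequality and the VC bound, it converges uniformly in $i$ and $x\in\mathbb S$ to
$$\int(g(x_i,z)-\tau)\mathbf 1\{\langle x,z\rangle>0\}\,\nu(z)\,dz .$$
This falls short of its value at $x=x_i$ by at least $c\Delta(x,x_i)$.

Now use the estimates $\hat z_j$, and fix $t>0$. A column with error at most $t$ matters only if $|\langle x,z_j\rangle|\le t$. These columns change the criterion by $Ct+o_p(1)$, uniformly. The other columns form an $o_p(1)$ fraction, determined by the block. For rows outside $I_0$, Chernoff's bound makes their total contribution uniformly $o_p(1)$.

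Letting $t\to0$ and applying (F1) proves uniform accuracy outside $I_0$, and symmetrically outside $J_0$. In the second pass, all reference positions are already uniformly accurate. Only the slab bound is then needed, and it requires no independence from the estimates. ∎

### B.2 Proof of Lemma 3

*Compactness.* Let $\varphi$ be bounded and supported in $[-1,1]$. By the Funk–Hecke formula, the operator with kernel $w^{-1}\varphi(\langle x,z\rangle/w)$ multiplies spherical harmonics of degree $l$ by
$$c_r\int\varphi(t)\,p_l(wt)\,(1-w^2t^2)^{(r-2)/2}\,dt .$$
Here $p_l$ is the Gegenbauer polynomial with $p_l(1)=1$. Since $r\ge2$, $p_l\to0$ uniformly on $[-1/2,1/2]$ as $l\to\infty$. Hence, as $w\to0$, the operator converges in $L^2$ operator norm to the compact operator with kernel $(\int\varphi)\,\delta(\langle x,z\rangle)$.

This remains true after multiplying the kernels by a continuous function on $\mathcal X\times\mathcal Z$. To see this, approximate the function uniformly by finite sums of products, and bound the remainder by Schur's test.

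Apply this to $\psi'$ on each half-line. We find that $T_R^w$ converges in norm, from $L^2(\chi_C\nu)$ to $L^2(\mathcal X)$, to the compact operator
$$(T_Re)(x)=-\Lambda(x)^\dagger\int\gamma\,\chi_C\,\nu\,\langle x,e(z)\rangle\,z\,\delta(\langle x,z\rangle)\,dz .$$
Likewise $T_C^w\to T_C$. On each continuous field, the convergence is also uniform.

*Alternating projections.* Consider the measure
$$Q=\gamma\,\chi_R\,\mu\,\chi_C\,\nu\;\delta(\langle x,z\rangle)\,dx\,dz .$$
Identify a row field $h$ with the function $\langle h(x),z\rangle$, and a column field $e$ with $-\langle x,e(z)\rangle$. By the eigenvalue bounds on $\Lambda$ and its column analogue, the $L^2(Q)$ norms are equivalent to the norms of $L^2(\chi_R\mu)$ and $L^2(\chi_C\nu)$. The two families are thus closed subspaces of $L^2(Q)$.

The normal equations show that $T_R$ and $T_C$ are the orthogonal projections from one subspace onto the other. So $T=T_CT_R$ is a compact positive self-adjoint contraction. Its fixed space is the intersection of the subspaces. On the orthogonal complement of that space, its norm is some $\lambda<1$.

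*The fixed space.* Suppose $\langle h(x),z\rangle+\langle x,e(z)\rangle=0$ for $Q$-almost every $(x,z)$. We show that $(h,e)=(h_H,e_H)$ for some $H$.

Take $x_0$ with $\chi_R(x_0)>0$. By (3), some $z_0\perp x_0$ has $\chi_C(z_0)>0$. Use coordinates $x=\operatorname{dir}(1,y)$, with $y\in\mathbb R^r$ in a small ball and $y=0$ at $x_0$. Extend $h$ homogeneously of degree one, and subtract a multiple of $(1,y)$ to bring it to the form $(0,\phi(y))$. This does not change its inner product with any $z\perp x$.

A vector $z$ near $z_0$ corresponds to an affine hyperplane with some normal $\mathbf n$. The hypothesis says that $\langle\mathbf n,\phi\rangle$ is affine on almost every such hyperplane. Therefore, in the sense of distributions on the ball,
$$\langle\mathbf n,\partial_p^2\phi\rangle=0\qquad\text{for all }p\perp\mathbf n,$$
for almost every $\mathbf n$ in an open set. Substituting $p=|\mathbf n|^2p'-\langle\mathbf n,p'\rangle\mathbf n$ makes this identity polynomial in $\mathbf n$. It therefore holds for all $\mathbf n$.

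The identity is preserved by mollification, so first take $\phi$ smooth. Then $\partial_p^2\phi$ is quadratic in $p$ and parallel to $p$. It must equal $2\langle\omega(y),p\rangle p$ for some smooth $\omega$. For $\alpha\ne\beta$, this gives
$$\partial_\alpha^2\phi_\beta=0,\qquad\partial_\alpha\partial_\beta\phi_\beta=\omega_\alpha,\qquad\partial_\beta^2\phi_\beta=2\omega_\beta .$$
Thus $\partial_\alpha\omega_\alpha=0$ and $\partial_\beta\omega_\alpha=2\partial_\alpha\omega_\beta$. Exchanging $\alpha$ and $\beta$ shows that $\omega$ is constant. Hence
$$\phi(y)=\phi_0+\Phi y+\langle\omega,y\rangle y .$$
This family is finite-dimensional, so the conclusion survives removal of the mollifier. It says that $h=h_H$ near $x_0$, with $H=\begin{pmatrix}0&-\omega^T\\ \phi_0&\Phi\end{pmatrix}$.

The set $\{\chi_R>0\}$ is a spherical cap with two disjoint small caps removed, and is connected because $r\ge2$. The fields $h_H$ are analytic, so one $H$ works on the whole set. It then follows that $e=e_H$. Conversely, $T_Re_H=h_H$ on $\mathcal X$ and $T_Ch_H=e_H$ on $\mathcal Z$.

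*From mean square to maximum.* Two slabs of width $w$ with normals $z,z'$ intersect in measure at most $Cw^2/|z\wedge z'|$. The kernel of $T^w$ is therefore bounded by
$$C\chi_C(z')\nu(z')/|z\wedge z'| .$$
Since $r\ge2$, we have $\sup_z\int|z\wedge z'|^{-4/3}dz'<\infty$. By Young's inequality, $T^w$ maps $L^2(\chi_C\nu)$ to $L^4$ and $L^4$ to $L^\infty$, with bounds independent of $w$.

Given $e$, let $e_H$ be its orthogonal projection on the fixed space, with $H$ traceless. Equivalence of norms in finite dimension gives $\|H\|\le C\|e\|_\infty$. For fixed $K$, as $w\to0$,
$$\|(T^w)^{K-1}(e-e_H)\|_\infty\le C\|(T^w)^{K-3}(e-e_H)\|_{L^2(\chi_C\nu)}\le C\big(\lambda^{K-3}+o(1)\big)\|e\|_\infty .$$
Also $T_R^we_H=h_H+o(\|H\|)$ and $T_C^wh_H=e_H+o(\|H\|)$ uniformly. Apply $T_R^w$ and $T_C^w$ once more, choose $K$ large, and then choose $w$ small. ∎

## C Proof of Theorem 3

Put $\varepsilon=\log n/d$ and $\bar\varepsilon=\varepsilon+\sigma\sqrt{\log n/(nd)}$. Let $F$ be the function (1) in the coordinates given by $G$. Its vectors $a,b$ are within $C\varepsilon_1+o_p(1)$ of $\hat a,\hat b$. At active positions, its denominators and those of all candidates are bounded below.

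By Theorem 2, $F(\hat x_i,\hat z_j)=A_{ij}+O(\varepsilon)$. Rounding $a,b$ to the nets adds $O(1/n)$.

*Error on the observed entries.* Condition on the factors and the mask, which fixes the positions. Step 3 is least squares over $n^{O(1)}$ linear spaces of dimension at most $k^2$. Adjoin the rounded function to each space. By Assumption 2 and a union bound, the projection of the noise on every one of these spaces has norm at most $C\sigma\sqrt{\log n}$ w.h.p. The basic inequality for least squares gives
$$\frac1{nd}\sum_{i,j\text{ active}}D_{ij}\big(\widehat F-F\big)^2(\hat x_i,\hat z_j)\le C\bar\varepsilon^{\,2}.\tag{7}$$

*Extension to all active entries.* Put $\widehat F-F$ over a common denominator. Its numerator $\Pi$ is a polynomial that is homogeneous of degree two in each of $x$ and $z$. Let $|\Pi|$ be the norm of its coefficients.

By (3), there is a product of open sets on which $\langle x,z\rangle>0$ and both weights are bounded below. Pairs in this set are active w.h.p., and are observed with probability at least $\rho\tau$. No nonzero $\Pi$ vanishes on the set. The law of large numbers, applied to the Gram matrix of the monomials, gives
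$$\frac1{nd}\sum_{i,j\text{ active}}D_{ij}\Pi(x_i,z_j)^2\ge c|\Pi|^2$$
simultaneously for all $\Pi$.

After rotation by $O$, the estimates are within $C\varepsilon_1$ of these positions. For small $\varepsilon_1$, the bound therefore also holds at $(\hat x_i,\hat z_j)$. With (7), this gives $|\Pi|\le C\bar\varepsilon$. Hence $\widehat F-F$ and its first derivatives are $O(\bar\varepsilon)$ on a fixed neighborhood of the active positions. ∎

## D Proof of Theorem 4

Work in the coordinates given by $G$, and put $\varepsilon=\log n/d$. The conditions on $w$ give $\varepsilon=o(\sqrt{w/d})$ and $\varepsilon=o(w)$.

Let $\mathcal G$ be generated by all factors and mask entries outside the rows $I_*$ and the columns $J_*$. The matrix $G$, the vectors $x_i,z_j$, and the Lipschitz function $\varphi=(\hat\chi_C-\kappa)_+$ are $\mathcal G$-measurable. For $l\in J_*$, let
$$\xi_l=\varphi(z_l)D_{il}\,\psi(\langle x_i,z_l\rangle/w)\,P_{x_i}z_l .$$

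*The leading term.* Given $\mathcal G$, the $\xi_l$ are bounded and i.i.d. Their mean is $O(\rho w^2)$, by the Lipschitz assumptions and because $\psi$ integrates to zero on each half-line. By (3) with $t=3\kappa$, their covariance has eigenvalues of order $\rho w$ on $x_i^\perp$.

The mean of their sum is $O(dw^2)=o(\sqrt{dw})$. Lyapunov's theorem shows that the sum is asymptotically a centered Gaussian on the scale $\sqrt{dw}$.

*The remainder.* For active $l$, Theorem 2 gives $\hat\xi_{R,l}-\xi_l=O(\varepsilon/w)$. For inactive $l$, both vanish w.h.p. Only $O_p(dw)$ terms are nonzero, so the two sums differ by $O_p(\log n)=o_p(\sqrt{dw})$.

In the same way, $\widehat W_R/(\rho|J_*|w)=-\Lambda_*+o_p(1)$. Here $\Lambda_*$ is $\mathcal G$-measurable, with eigenvalues in $[c,C]$ on $x_i^\perp$. Thus
$$\tilde x_i-x_i=\frac{\Lambda_*^\dagger}{\rho|J_*|}\sum_{l\in J_*}\xi_l+o_p\big(\sqrt{w/d}\big).$$
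The column has the same kind of expansion, with a leading term that is conditionally independent of this one.

*Collecting terms.* By Appendix C,
$$\widetilde A_{ij}-A_{ij}=\langle\nabla_xF,\tilde x_i-x_i\rangle+\langle\nabla_zF,\tilde z_j-z_j\rangle+o_p\big(\sqrt{w/d}\big).$$
The gradients are tangent, since $F$ is homogeneous of degree zero in each argument. They are almost surely not both zero. The leading term is therefore asymptotically normal, with conditional variance of order $w/d$. The replacement bounds above and the law of large numbers show that the ratio of $\widehat{\mathrm{se}}^2$ to this variance tends to one. ∎

## E Proof of Theorem 5

Let $\varepsilon=\theta\log n/d$ in part (i), and $\varepsilon=\sqrt{\theta\log n/d}$ in part (ii), for a small constant $\theta$. Constants below do not depend on $\theta$.

Condition on all the $v_j$. W.h.p., $\sum_j|\bar v_j|^2\le Cn$. Also w.h.p., there are a coordinate direction $\mathbf e$ and a column $j_0$ with $v_{j_0}\in\mathcal V$ such that moving $u_i$ by $\varepsilon\mathbf e$ changes $A_{ij_0}$ by at least $c_0\varepsilon$. Fix a closed axis-parallel cube $\mathcal B$ in the interior of $\mathcal U$.

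*Reduction to one row.* Say that row $i$ *fails* if $u_i\in\mathcal U$ and $|\widehat A_{ij_0}-A_{ij_0}|\ge c_0\varepsilon/2$. Let $\alpha(u)$ be the Hellinger affinity between the laws of one row's data at $u$ and at $u+\varepsilon\mathbf e$. Integrating Le Cam's two-point inequality over $\mathcal B$ shows that the Bayes probability of failure satisfies
$$\beta\ge c\int_{\mathcal B}\alpha(u)^2\,du .$$
The rows are conditionally independent, so their posteriors are independent. Any estimator therefore avoids all failures with probability at most $(1-\beta)^m$. It suffices to prove that $\beta\ge n^{-1/2}$ w.h.p.

*The affinity.* Let $p_j,p_j'$ be the observation probabilities at the two points, and let $\alpha_j\ge1-|p_j-p_j'|$ be their Bernoulli affinity. Let $\Delta_j$ be the change in the mean outcome. The affinity for column $j$ is
$$\sqrt{(1-p_j)(1-p_j')}+\sqrt{p_jp_j'}\,e^{-\Delta_j^2/8\sigma^2}.$$
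If $\alpha_j\ge1/2$, Jensen's inequality bounds this below by $\alpha_j\exp(-\rho\Delta_j^2/4\sigma^2)$. So, when all $\alpha_j\ge1/2$,
$$\alpha(u)\ge\exp\Big(-2\sum_j(1-\alpha_j)-Cd\varepsilon^2\Big).\tag{8}$$

*Part (ii).* Here $1-\alpha_j\le C\rho\varepsilon^2$. So (8) gives $\alpha(u)\ge n^{-C\theta}$ throughout $\mathcal B$.

*Part (i), $\rho\le1/2$.* All $\alpha_j$ are at least $1/2$. If the cutoff of column $j$ passes between the two points, then $1-\alpha_j\le\rho$. Otherwise $1-\alpha_j\le C\rho\varepsilon$.

Each cutoff separates the two points only for a set of $u\in\mathcal B$ of measure $O(\varepsilon)$. By Markov's inequality, at most $C\varepsilon n$ cutoffs do so on half of $\mathcal B$. There, (8) gives $\alpha(u)\ge n^{-C\theta}$.

*Part (i), $\rho>1/2$.* Divide a line through $\mathcal B$ in direction $\mathbf e$ into segments of length $2\varepsilon$. A random cutoff meets a given segment with probability at most $C\varepsilon$. The segment is therefore missed by all cutoffs with probability at least $n^{-C\theta}$.

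These events are pairwise negatively correlated, since almost surely each cutoff meets at most one segment. For small $\theta$, Chebyshev's inequality shows that w.h.p. a fraction at least $n^{-C\theta}/2$ of the segments are missed. By Fubini's theorem and Markov's inequality, w.h.p. this holds on at least half of the lines. On the first half of each missed segment, (8) gives $\alpha(u)\ge n^{-C\theta}$.

In every case $\beta\ge cn^{-C\theta}$ w.h.p. Taking $\theta$ small completes the proof. ∎
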